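# A short proof of conditional finite convergence for an active-set method in image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence theorem of Kärkkäinen, Majava and Mäkelä for their active-set method for denoising with the regularization $|\nabla u|^s$, $1<s\leqslant 2$. The theorem states that the method, with exactly solved subproblems, reaches the solution in finitely many steps, provided that every change of the active set comes with a change of the iterate. The proof selects an iterate of least cost and uses uniqueness of minimizers. No decrease estimate is needed, and strict convexity replaces strong convexity. It is also shown that in two dimensions, for suitable data and starting values, the proviso fails and the method never stops.

## 1. Introduction

The purpose of this note is to simplify the convergence analysis of the active-set method of Kärkkäinen, Majava and Mäkelä [1]. The method solves a discrete denoising problem through a sequence of subproblems, in each of which the image gradient must vanish on a set $J^k$ of pixels. Methods of this kind were introduced for total variation regularization by Ito and Kunisch [2] and developed further in [3]. The version in [1] treats the exponents $1<s\leqslant 2$. By [1, theorem 4.1], it converges in finitely many steps if its iterates satisfy $u^k\neq u^{k+1}$ whenever $J^k\neq J^{k+1}$.

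The only earlier proof of this theorem known to us is the original one. Following [3], it tracks four classes of indices from one iteration to the next. It then derives a quantitative decrease of the cost from a variational inequality and strong convexity. We show that all of this can be omitted. Two ideas of [1] are retained: the current iterate is feasible for the next subproblem, and there are only finitely many subproblems. Comparing costs over a finite family of subproblems is also the classical reason why active-set methods terminate, see, e.g., [4, chapter 23].

Whether the assumption of the theorem always holds in two dimensions was left open in [1]. We add an example showing that it does not. The example exploits the linear dependence of the differences around a square of four pixels, which is a known cause of nonunique multipliers [5]. For cycling of a different active-set method, see [6].

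Section 2 contains the discrete problem, and section 3 the algorithm and the convergence proof. The assumption of the theorem is examined in section 4. Finally, the two proofs are compared in section 5.

## 2. Discretized formulation

Let $N$ be a grid of $n$ points in dimension $d\in\{1,2\}$. For $u\in\mathbb R^n$, let $(Du)_j\in\mathbb R^d$ be the backward difference gradient at $j\in N$. The Euclidean norm is written $|\cdot|$. Given $g>0$ and $1<s\leqslant2$, the problem is

$$\min_{u\in\mathbb R^n} F(u)=f(u)+\frac gs\sum_{j\in N}|(Du)_j|^s, \tag{1}$$

where $f$ is continuously differentiable, strictly convex and coercive. This covers the strongly convex functionals admitted in [1], in particular the denoising functional

$$f(u)=\frac12|u-z|^2+\frac\mu2u^TKu. \tag{2}$$

Here $z$ is the noisy image, $\mu\geqslant0$, and the symmetric positive semidefinite matrix $K$ discretizes $-\triangle$.

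The gradient of $|p|^s/s$ is $\theta(p)=|p|^{s-2}p$, with $\theta(0)=0$. Hence the unique solution $u^*$ of (1) is characterized by

$$\nabla F(u^*)=\nabla f(u^*)+gD^T\theta(Du^*)=0, \tag{3}$$

where $\theta$ is applied at each grid point.

## 3. Active-set method: description and convergence

In this section, $D$ may be any linear map into $(\mathbb R^d)^N$.

### 3.1. Description of the algorithm

For $J\subset N$, let $V_J=\{u:(Du)_j=0\text{ for all }j\in J\}$. The subproblem associated with $J$ is

$$\min_{u\in V_J}F(u). \tag{4}$$

In [1], the terms with $j\in J$ are left out of the cost. They vanish on $V_J$, so the subproblem is the same.

**Proposition 3.1.** *Problem (4) has exactly one solution $u_J$, and there is a multiplier $\lambda$ such that*

$$\lambda_j=\theta((Du_J)_j)\qquad\text{for all } j\notin J, \tag{5}$$

$$\nabla f(u_J)+gD^T\lambda=0. \tag{6}$$

**Proof.** The solution exists and is unique because $F$ is continuous, coercive and strictly convex. Since $\nabla F(u_J)$ is orthogonal to $V_J$, it equals $-gD^T\nu$ for some $\nu$ vanishing outside $J$. Take $\lambda=\theta(Du_J)+\nu$. □

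In [1], condition (5) is written as $\lambda_j^Tp=|p|^s$ and $|\lambda_j|\leqslant|p|^{s-1}$, where $p=(Du_J)_j$. For $p=0$ both forms say that $\lambda_j=0$. For $p\ne0$ they agree by the equality case of the Cauchy–Schwarz inequality. The following is therefore algorithm 4.1 of [1].

**Algorithm 3.1 (Active-set algorithm).**

*Step 1.* Fix $c>0$, take any $u^0$ and $\lambda^0$, and put $k=0$.

*Step 2.* Form the active set

$$J^k=\{j\in N:|\lambda^k_j+c(Du^k)_j|\leqslant|(Du^k)_j|^{s-1}\}. \tag{7}$$

Stop and return $u^k$ if $k>1$ and $J^k=J^{k-1}$.

*Step 3.* Put $u^{k+1}=u_{J^k}$, and let $\lambda^{k+1}$ be any multiplier satisfying (5) and (6) for $J=J^k$. Increase $k$ by one and repeat from step 2.

### 3.2. Convergence analysis

**Theorem 3.1.** *Suppose that, for $k\geqslant1$, the iterates satisfy $u^k\neq u^{k+1}$ whenever $J^k\neq J^{k+1}$. Then algorithm 3.1 stops after finitely many steps and returns $u^*$.*

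**Proof.** Let $k\geqslant1$. If $p=(Du^k)_j\neq0$, then $j\notin J^{k-1}$, so (5) gives

$$|\lambda_j^k+cp|=|p|^{s-1}+c|p|>|p|^{s-1},$$

that is, $j\notin J^k$. Hence $u^k\in V_{J^k}$.

Suppose that the algorithm never stops. The iterates $u^1,u^2,\ldots$ belong to the finite set $\{u_J:J\subset N\}$, so we can choose $k\geqslant1$ with $F(u^k)$ least. Then $F(u^k)\leqslant F(u^{k+1})$ and $u^k\in V_{J^k}$, while $u^{k+1}$ is the only minimizer of $F$ on $V_{J^k}$. Thus $u^k=u^{k+1}$. By assumption $J^k=J^{k+1}$, and the algorithm stops, a contradiction.

Finally, let $u^k$ be the returned iterate. For $j\in J^{k-1}=J^k$ we have $(Du^k)_j=0$, so (7) gives $\lambda_j^k=0$. Together with (5), this shows that $\lambda^k=\theta(Du^k)$ on all of $N$. Now (6) is the optimality condition (3), and $u^k=u^*$. □

## 4. On the assumption of the theorem

As observed in [1], the assumption holds in one dimension when $D$ is the invertible backward difference matrix. Indeed, for $k\geqslant1$, the iterate $u^k$ then determines $\lambda^k$ through (6), and hence $J^k$ through (7).

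In two dimensions, let $N=\{1,\ldots,n_1\}\times\{1,\ldots,n_2\}$. For mesh sizes $h_x,h_y>0$, the two components of $(Du)_{(a,b)}$ are

$$\frac{u_{a,b}-u_{a-1,b}}{h_x}\quad(a\geqslant2)\qquad\text{and}\qquad\frac{u_{a,b}-u_{a,b-1}}{h_y}\quad(b\geqslant2).$$

The remaining components may be formed with zero boundary values or left out. Both conventions occur in [1], and the next result holds for either.

**Proposition 4.1.** *Let $n_1,n_2\geqslant2$, and let $f$ be given by (2) with $z_{2,1}=1$, $z_{1,2}=-1$ and $z=0$ elsewhere. Start algorithm 3.1 from $u^0=0$ and a $\lambda^0$ that vanishes at the point $(2,2)$ only. Then, however the multipliers are chosen in step 3, $u^k=0\neq u^*$ and $J^k\neq J^{k+1}$ for all $k\geqslant0$.*

**Proof.** Since $\nabla F(0)=-z\neq0$, we have $u^*\ne0$. Call a set $J$ *blocking* if $z^Tu=u_{2,1}-u_{1,2}$ vanishes for all $u\in V_J$. Blocking sets are nonempty, and their supersets are blocking. Note also that $u^k=0$ implies $J^k=\{j:\lambda^k_j=0\}$. We show by induction that $u^k=0$ and that both $J^k$ and $N\setminus J^k$ are blocking.

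The set $J^0=\{(2,2)\}$ forces $u_{2,1}=u_{2,2}=u_{1,2}$. Its complement contains $(2,1)$ and $(1,2)$, and so forces $u_{2,1}=u_{1,1}=u_{1,2}$. This settles $k=0$.

Assume the claim for $k$. For $u\in V_{J^k}$,

$$F(u)\geqslant\tfrac12|u-z|^2=\tfrac12|u|^2+F(0),$$

so $u^{k+1}=0$. By (5), $\lambda^{k+1}$ vanishes outside $J^k$, so $J^{k+1}$ contains the blocking set $N\setminus J^k$. Hence $J^{k+1}$ is blocking and differs from $J^k$. Further, (6) gives

$$z^Tu=g(\lambda^{k+1})^TDu=g\sum_{j\notin J^{k+1}}(\lambda_j^{k+1})^T(Du)_j$$

for every $u$, so $N\setminus J^{k+1}$ is blocking too. □

Thus the assumption cannot be deleted from theorem 3.1. The example uses the freedom of initialization in step 1. It makes no claim about the initial guess $u^0=z$ used in the experiments of [1], or about the monotone algorithms of [3].

## 5. Comparison of the proofs

Before counting active sets, the proof in [1, section 4.2] goes through the following steps, where the equation numbers are those of [1].

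1. The indices are split into four classes, and the recursion (18) for the index sets is derived.
2. The variational inequality (19) is obtained for the subproblem.
3. Strong monotonicity of $\nabla f$ is converted into the quadratic growth bound (20), with a constant $\sigma>0$.
4. The costs of consecutive subproblems are matched at $u^k$, and the inequalities are combined to give a decrease of at least $\frac\sigma2|u^k-u^{k+1}|^2$.

In the proof of theorem 3.1, one norm computation replaces the first step. The other three disappear: all subproblems minimize the same functional $F$, so uniqueness alone forces an iterate of least cost to repeat. The size of the decrease is not obtained, but the theorem makes no statement about it. For the same reason, $\sigma$ never enters, and strict convexity is enough.
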